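\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\title{Teaching by Agreement: A Short Proof of IMPACT Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean formulae, threshold circuits and acyclic automata are cryptographically hard to learn from random examples. The main result of Trimbach and Littman (2019) is that all three become efficiently learnable when a teacher presents subsets of the sample in rounds, with no label changed. We give a short proof. For each gate, the teacher shows the examples on which the gate agrees with the label. By monotonicity, the learner can fit every round exactly, whatever fits it chose before. The last round contains the whole sample, so one union bound finishes the proof. No error is estimated at any intermediate gate. The argument improves the sample bound for Boolean formulae, repairs a defect in the original filtering rule, and also gives a learner that may abstain but never errs.
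\end{abstract}

\section{Introduction}

The PAC model \citep{valiant} asks a learner to turn random labeled examples into an accurate classifier in polynomial time. Under standard cryptographic assumptions, this is impossible for Boolean formulae, constant-depth threshold circuits and acyclic automata \citep{kv}. \citet{tl} proposed that a modest teacher removes the obstacle. In their model, Iteratively Moderated PAC Teaching (IMPACT), the teacher only decides which examples appear in each round. The learner fits a simple hypothesis to them and keeps it as a new attribute.

Their analysis tries to show that each gate of the target is learned accurately. It identifies the examples relevant to a gate, passes from the filtered distribution to the true one, treats earlier mistakes as corrupted inputs, applies a concentration inequality at every gate, and adds up the errors.

We prove the theorem without any of these steps. The learner's attributes need not approximate the target's gates. It is enough that \emph{each attribute predicts the label on those training examples where the corresponding gate does}. This property passes through monotone gates without loss, and at the output gate it says that the learner fits the entire sample.

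\section{Related Work}

Models of teaching can be ordered by what the teacher may do. The teacher of \citet{gk} constructs examples at will. The teacher of \citet{rs} must use random examples, but labels them by one gate of the target circuit in each lesson. Teaching gate by gate comes from that work, as does keeping all consistent candidates in order to be reliable. More recently, \citet{daniely} has shown that residual networks can learn from a hierarchy of auxiliary labels.

The teacher of \citet{tl} can only filter, and theirs is the only earlier argument we know for the theorem proved here. We take from them the model, the three kinds of simple hypothesis, the use of De Morgan's laws, and the split of the sample according to whether a gate agrees with the label. Their teacher shows the larger side of the split. Ours always shows the agreeing side, even if it is empty. Section~\ref{sec:compare} explains why the original rule has to be changed.

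Two classical ideas enter our analysis. The final count is Occam's razor \citep{occam}. Comparing a gate with its replacement in one direction on positive inputs, and in the other on negative inputs, is familiar from monotone circuit complexity \citep{razborov}. Indeed, our teacher's examples come from the two sides of the rectangle associated with a gate in the game of \citet{kw}. Our contribution is the observation that this comparison makes every teaching round exactly realizable.

\section{Problem Descriptions}

The domain is $\cX=\{0,1\}^n$, and $N\ge1$ is a known bound on the size of the target.

In \emph{Boolean Formulae}, the target is a circuit with at most $N$ binary AND and OR gates, together with negations. As in \citet{tl}, gates may be shared, so this problem includes all polynomial-size circuits.

In \emph{Threshold Circuits}, the target has at most $N$ gates. Each reads a set of input bits and earlier gates, and outputs $1$ when at least $t$ of them equal $1$, where the integer $t$ depends on the gate. We need no bound on the depth.

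In \emph{Acyclic Deterministic Finite State Automata} (ADFSA), the target has an accepting terminal, a rejecting terminal, and at most $N$ other states, including the start state. On reading the bit $b$, a nonterminal state $q$ moves to $\tau(q,b)$. A string is accepted if its run reaches the accepting terminal.

\section{A Framework for Learning from a Teacher}

We recall the IMPACT model. A sample $S$ of $m$ points is drawn independently from an arbitrary distribution $\cD$ and labeled by the target $c$. The teacher knows a circuit or automaton for $c$. In round $r=1,\dots,R$, it shows an unordered subsample $S_r\subseteq S$ with the true labels. The teacher sends nothing else and receives no feedback.

The learner starts with the input bits as its attributes. In round $r$ it chooses a gate from a fixed, PAC-learnable class $\cH$ and applies it to its current attributes. The resulting function $h_r:\cX\to\{0,1\}$ becomes a new attribute. The goal is that, with probability at least $1-\delta$,
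\[
\Pr_{x\sim\cD}[h_R(x)\ne c(x)]\le\epsilon .
\]
A class is \emph{IMPACT learnable} if this can be achieved for all $c$ and $\cD$ with sample size and time polynomial in $n$, $N$, $1/\epsilon$ and $1/\delta$. Withheld examples count toward $m$.

\section{Algorithms and Analyses}

We prove the main result of \citet{tl} in the following explicit form.

\begin{theorem}\label{thm:main}
All three classes are IMPACT learnable. Any sample size
\begin{equation}\label{eq:m}
m\ \ge\ \frac{R\ln M+\ln(1/\delta)}{\epsilon}
\end{equation}
suffices, with the following parameters.
\begin{center}\upshape
\begin{tabular}{llll}
Target & Class $\cH$ & Rounds $R$ & $M$\\ \hline
Boolean Formulae & binary AND and OR gates & $2N$ & $8(n+2N)^2$\\
Threshold Circuits & perceptrons & $N$ & $(8(n+N)^3+1)^{n+N}$\\
ADFSA & automaton nodes & $nN$ & $(N+2)^2$
\end{tabular}
\end{center}
\end{theorem}

One algorithm serves for all three. A \emph{monotone presentation} of $c$ is a list of Boolean functions $g_1,\dots,g_R$ with $g_R=c$ and
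\[
g_r(x)=\varphi_r\bigl(x,g_1(x),\dots,g_{r-1}(x)\bigr),
\]
where each Boolean-valued gate $\varphi_r$ is nondecreasing in its last $r-1$ arguments. Its dependence on $x$ is unrestricted. We say that a function \emph{fits} a set of examples if it equals $c$ on all of them. Given a monotone presentation, round $r$ runs as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item The teacher shows $S_r=\{x\in S: g_r(x)=c(x)\}$.
\item The learner finds a gate $\psi_r\in\cH$ such that $h_r(x)=\psi_r(x,h_1(x),\dots,h_{r-1}(x))$ fits $S_r$.
\item The learner adds $h_r$ to its attributes.
\end{enumerate}
\end{minipage}}
\end{center}

Step 2 is always possible, because the teacher's own gate still works when it is applied to the learner's attributes.

\begin{lemma}\label{lem:fit}
Let $h_1,\dots,h_{r-1}$ be any Boolean functions such that $h_j$ fits $S_j$ for each $j<r$. Then $f(x)=\varphi_r(x,h_1(x),\dots,h_{r-1}(x))$ fits $S_r$.
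\end{lemma}

\begin{proof}
Let $x\in S_r$ with $c(x)=1$, and let $j<r$. If $g_j(x)=1$, then $x\in S_j$, so $h_j(x)=1$. Hence $h_j(x)\ge g_j(x)$ for every $j<r$, and monotonicity gives $f(x)\ge g_r(x)=1$. If instead $c(x)=0$, then $g_j(x)=0$ likewise forces $h_j(x)=0$, so $f(x)\le g_r(x)=0$.
\end{proof}

\begin{theorem}\label{thm:general}
Fix sets $\cH_1,\dots,\cH_R\subseteq\cH$ of at most $M$ gates each, independently of $S$. Suppose that in round $r$ the learner finds a fitting gate in $\cH_r$ whenever $\varphi_r$, applied to its attributes, fits $S_r$. If \eqref{eq:m} holds, then $h_R$ has error at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit} and induction, every $h_r$ fits $S_r$. Since $g_R=c$, we have $S_R=S$, so $h_R$ fits the whole sample. The function $h_R$ is determined by $(\psi_1,\dots,\psi_R)$, so it lies in a fixed family of at most $M^R$ functions. The probability that some member of this family with error above $\epsilon$ fits $S$ is at most $M^R(1-\epsilon)^m\le M^Re^{-\epsilon m}\le\delta$.
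\end{proof}

The choice among fitting gates of $\cH_r$ may even be adversarial, so the learner relies on no code or tie-breaking rule shared with the teacher. To finish Theorem~\ref{thm:main}, we give a monotone presentation and a polynomial-time fitting routine for each class. The teacher is efficient in each case, since it only evaluates the presentation on $S$.

\subsection{Boolean Formulae}\label{sec:bool}

List the AND and OR gates of the target, children before parents, each followed by its complement. By De Morgan's laws, every entry is an AND or OR of two input literals or earlier entries. Cut the list at $c$, and repeat the last gate until there are $2N$ entries. (If $c$ is a literal $\ell$, use $\ell\wedge\ell$ throughout.) This is a monotone presentation.

Let $\cH_r$ contain every AND and OR of two current attributes, not necessarily distinct, each possibly negated. It contains $\varphi_r$ and has at most $8(n+2N)^2$ members, so the learner can try them all.

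\subsection{Threshold Circuits}

Threshold gates are nondecreasing. The target's gates, listed children before parents and padded to $N$ entries as above, are therefore already a monotone presentation.

The learner runs the perceptron algorithm. Put $K=n+N$. An example has $k<K$ current attributes. Append a constant $1$ to obtain a vector $v$, and write the label as $y\in\{-1,1\}$. Starting from $w=0$, add $yv$ to $w$ as long as some example has $y\,w\cdot v\le0$. Then return the gate that tests $w\cdot v>0$. The perceptron convergence theorem \citep{novikoff} states that if all examples satisfy $\|v\|^2\le K$ and $y\,w^*\cdot v\ge1$ for some vector $w^*$, then at most $K\|w^*\|^2$ updates occur, in whatever order they are made.

Suppose that $\varphi_r$ fits, and that it tests whether at least $t$ attributes in a set $I$ equal $1$. We may assume $0\le t\le k+1$. Define $w^*$ by $w^*\cdot v=2\sum_{i\in I}v_i+1-2t$. Then $y\,w^*\cdot v\ge1$ on $S_r$, and $\|w^*\|^2\le4k+(2k+1)^2\le4K^2$. So the algorithm finds a fitting gate within $4K^3$ updates. Its weights are integers in $[-4K^3,4K^3]$, and we take $\cH_r$ to be the set of at most $(8K^3+1)^K$ gates with such weights.

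\subsection{Acyclic Deterministic Finite State Automata}

Add unreachable states so that there are exactly $N$ nonterminal states. Let $g_{q,i}(x)$ indicate whether the automaton, started at $q$, accepts $x_i\cdots x_n$. This function is constant if $q$ is terminal or $i=n+1$. Otherwise,
\[
g_{q,i}=\bigl(\neg x_i\wedge g_{\tau(q,0),\,i+1}\bigr)\vee\bigl(x_i\wedge g_{\tau(q,1),\,i+1}\bigr).
\]
List these $nN$ functions in blocks of $N$, for $i=n,\dots,1$, with the start state last. This is a monotone presentation.

An automaton node is a gate $(\neg x_i\wedge u_0)\vee(x_i\wedge u_1)$. In block $i$, let $\cH_r$ consist of the nodes that read $x_i$ and whose successors $u_0,u_1$ are constants or attributes learned in block $i+1$. The block schedule depends only on $n$ and $N$. The set $\cH_r$ contains $\varphi_r$ and has at most $(N+2)^2$ members, so the learner can try them all. The learned nodes themselves form an ADFSA with start state $h_R$. This completes the proof of Theorem~\ref{thm:main}.\qed

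\medskip
Over a larger alphabet $\Sigma$, a node has one successor per letter. Each successor can be fitted separately, on the examples with that letter in position $i$, and $M=(N+2)^{|\Sigma|}$. Padding with an end marker then covers strings of varying length.

\subsection{Comparison to Previous Work}\label{sec:compare}

\citet{tl} also state that, for Boolean Formulae, filtering achieves the guarantee of \citet{rs}. The classifier may answer ``don't know'', but it must be \emph{reliable}, meaning that every other answer is correct. Lemma~\ref{lem:fit} gives this too.

\begin{theorem}\label{thm:reliable}
With the teacher of Section~\ref{sec:bool} and $m=O\bigl((N(n+N)^2+\ln(1/\delta))/\epsilon\bigr)$ examples, a polynomial-time learner outputs a classifier that is always reliable. With probability at least $1-\delta$, it abstains on a set of $\cD$-measure at most $\epsilon$.
\end{theorem}

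\begin{proof}
Use $\cH_r$, $R$ and $M$ as for Boolean Formulae. In round $r$, let $U_r$ be the OR of all functions $\psi(x,U_1(x),\dots,U_{r-1}(x))$, with $\psi\in\cH_r$, that fit $S_r$. We show by induction that $U_r$ fits $S_r$ and that $U_r\ge g_r$ on all of $\cX$. By Lemma~\ref{lem:fit}, one term of the OR has $\psi=\varphi_r$. A nonempty OR of fitting functions fits, and
\[
U_r\ \ge\ \varphi_r(x,U_1,\dots,U_{r-1})\ \ge\ \varphi_r(x,g_1,\dots,g_{r-1})\ =\ g_r .
\]
Define $L_r$ in the same way from $L_1,\dots,L_{r-1}$, with AND in place of OR. Symmetrically, $L_r$ fits $S_r$ and $L_r\le g_r$. Both sequences are computed by circuits of size $O(MR)$.

The classifier returns the common value of $L_R(x)$ and $U_R(x)$, and abstains if they differ. It is reliable because $L_R\le c\le U_R$, and it never abstains on $S_R=S$. It is determined by two subsets of each $\cH_r$, so there are at most $4^{MR}$ possible classifiers. The probability that one of them abstains with probability above $\epsilon$, yet on no point of $S$, is at most $4^{MR}e^{-\epsilon m}$. This is at most $\delta$ once $m\ge(MR\ln4+\ln(1/\delta))/\epsilon$.
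\end{proof}

We next explain the change of filtering rule; nothing above depends on this example. Showing the larger side of the split, as prescribed in Section~5.1 of \citet{tl}, can fail. Let $\cD$ give mass $2/3$ to the string $10000$, and mass $1/48$ to each of the sixteen five-bit strings with $x_1=0$. Consider the two-gate targets
\[
c=x_1\vee(x_2\wedge x_3),\qquad c'=x_1\vee(x_4\wedge x_5).
\]
On the support of $\cD$, each AND gate disagrees with its target only at $10000$. With probability $1-o(1)$ as $m$ grows, the first round therefore shows only copies of that positive example, and is identical for the two targets. A hypothesis with error below $1/48$ for $c$ must depend on $x_1,x_2,x_3$. Since the learner has only two binary gates, its first gate must read two of these three variables. For $c'$, it must read two of $x_1,x_4,x_5$. No gate does both, so for one of the targets the learner fails with probability at least $1/2-o(1)$, however it breaks ties.

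The table compares the two analyses for Boolean Formulae. It follows the original convention that $n=O(N)$.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
 & \citet{tl} & This paper\\ \hline
Examples shown & larger side of the split & agreeing side\\ \hline
Aim of a round & approximate a gate & fit the examples shown\\ \hline
Earlier attributes & errors accumulate & an exact fit always exists\\ \hline
Use of probability & concentration at every gate & one union bound\\ \hline
Stated sample size & $O(N^2\ln(1/\delta)/\epsilon^2)$ & $O((N\ln N+\ln(1/\delta))/\epsilon)$\\ \hline
\end{tabular}
\end{center}

For automata, we use a round for each state and position, whereas the original algorithm uses one for each state. In return, the teacher does not have to sort strings by the time at which they reach a state.

\section{Conclusion}

A teacher who only filters can teach Boolean circuits, threshold circuits and acyclic automata to a learner who fits one gate at a time. Showing the examples on which a gate agrees with the label keeps every round solvable and makes the last round the whole sample. Generalization then follows by counting the learner's possible outputs.

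\end{document}
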